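# The Information Content of Generalized Liquid Association

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized liquid association analysis summarizes three data modalities by the tensor $\Delta=\mathrm E(X\circ Y\circ Z)$, and selects the subspaces that retain most of its Frobenius norm. We ask how much statistical dependence this tensor implies. If each modality is sub-Gaussian, we prove that $\|\Delta\|_F^2$ is at most a constant times the total correlation of $(X,Y,Z)$. The constant is free of the dimensions, and nothing is assumed about the joint law, the rank, or the sparsity. For standard normal modalities, we also find the exact leading term. The least total correlation compatible with $t\Delta$ is $\{1/2+O(t^{1/5})\}\|t\Delta\|_F^2$, uniformly over all dimensions and all attainable $\Delta$. The inequality fails for four modalities, and when one modality is only sub-exponential. As applications, we give a lower confidence bound for total correlation, and the sharp order of the bias created by linking unpaired samples.

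**Key Words:** Level-three inequality; Liquid association; Minimum information; Moment tensor; Total correlation.

## 1 Introduction

### 1.1 Motivation and problem formulation

Li (2002) introduced liquid association to describe how the correlation of two variables moves with a third. Li, Zeng and Zhang (2023) extended it to vectors $X\in\mathbb R^{p_1}$, $Y\in\mathbb R^{p_2}$ and $Z\in\mathbb R^{p_3}$. For a standard normal $Z$, their generalized liquid association equals $\Delta=\mathrm E(X\circ Y\circ Z)$. Their method maximizes $\|\Delta\times_1P_1\times_2P_2\times_3P_3\|_F^2$ over low-rank orthogonal projections $P_k$.

For two modalities, the corresponding criterion has a familiar meaning. Among standard normal vectors with cross-covariance $\Sigma$, the least possible mutual information is
$$-\tfrac12\log\det(I-\Sigma\Sigma^\top).\tag{1}$$
This is at least $\|\Sigma\|_F^2/2$, and the ratio of the two tends to one as the canonical correlations become small. Both facts hold uniformly in the dimension.

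We ask the same question for three modalities: *what is the least amount of dependence that can produce a given liquid association tensor?* The derivation of (1) does not carry over, since a centered jointly normal triple has $\Delta=0$. The usual variational bound for relative entropy does not apply directly either, since $\mathrm E\exp(\lambda XYZ)=\infty$ for independent standard normal scalars and every $\lambda\neq0$.

### 1.2 Related work

Cumulants have long served as approximations to entropy in projection pursuit and independent component analysis (Jones and Sibson, 1987; Comon, 1994). Pires and Perdigão (2015) maximized third-order cross-cumulants to find informative triples. Brazitikos et al. (2026) gave cumulant lower bounds for the entropy deficit on the real line. The closest formulation to ours is the minimum information dependence model of Sei and Yano (2024). Their Example 3 treats the statistic $XYZ$ with scalar normal marginals. They study existence, uniqueness and inference, whereas we evaluate the minimum uniformly in the dimension.

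A second line of work bounds moment tensors without reference to information. Bernard et al. (2023) found the range of $\mathrm E(XYZ)$ for given scalar marginals. Theorem 2.3 of Chen and Sanz-Alonso (2026) implies $\|\Delta\|_F^2\le C(p_1+p_2+p_3)$ for sub-Gaussian modalities. That bound does not decrease as the modalities approach independence.

The dimension-free bound that we know is the level-three inequality from hypercontractivity (O'Donnell, 2014, Section 9.5). If the joint density relative to a standard Gaussian or uniform binary product law is at most $\Lambda\ge e$, it gives $\|\Delta\|_F^2\le C\log^3\Lambda$. When the three marginals are preserved, we reduce the exponent from three to one. We also replace $\log\Lambda$ by the smaller relative entropy.

### 1.3 Proposal and contributions

We measure dependence by total correlation, and establish three-way counterparts of both facts about (1). Theorem 1 is the dimension-free inequality. Theorem 2 gives the sharp leading constant, along with distributions that attain it asymptotically.

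Our main device replaces one modality by its conditional mean given noisy copies of the other two, and repeats this in a cycle. It borrows from the Gaussian channel view of stochastic localization (El Alaoui and Montanari, 2022). It was suggested by the rate bounds for dense three-query locally testable codes (Dinur and Kaufman, 2011; Ben-Sasson and Viderman, 2012). For Theorem 2, we also use the truncation scheme of Haagerup and Musat (2007), and a spectral analogue of the degree ordering of Chiba and Nishizeki (1985).

Section 2 defines the information content, Section 3 states the theory, and Section 4 gives two statistical consequences. Section 5 lists what remains open. All proofs are in the Supplementary Appendix.

## 2 Information Content of a Three-way Association

Let $A_k$ be the mode-$k$ matricization of a tensor $A$. Write $A[u,v,w]=\langle A,u\circ v\circ w\rangle$, with a dot marking an uncontracted mode. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a random vector or matrix, put $\|V\|_2^2=\mathrm E\|V\|_F^2$. The letter $C$ denotes universal constants.

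Write $V\sim\mathrm{subG}(\sigma^2)$ if $\mathrm E\exp(\theta^\top V)\le\exp(\sigma^2|\theta|^2/2)$ for all $\theta$. This implies $\mathrm EV=0$ and $\mathrm E(VV^\top)\preceq\sigma^2I$. The property is preserved by conditional expectations, linear contractions and mixtures. The difference of two $\mathrm{subG}(1)$ vectors is $\mathrm{subG}(4)$, whatever their dependence.

With $I$ denoting mutual information, the total correlation (Watanabe, 1960) is
$$\mathrm{TC}(X,Y,Z)=\mathrm{KL}(P_{XYZ}\,\|\,P_X\otimes P_Y\otimes P_Z)=I(X;Y,Z)+I(Y;Z).$$

**Definition 1.** *The information content of $A\in\mathbb R^{p_1\times p_2\times p_3}$ is*
$$\mathcal I(A)=\inf\{\mathrm{TC}(X,Y,Z):\ X,Y,Z\text{ are each standard normal},\ \mathrm E(X\circ Y\circ Z)=A\},$$
*where $\inf\emptyset=\infty$. The attainable set $\mathcal K$ consists of all tensors $\mathrm E(X\circ Y\circ Z)$ with $X,Y,Z\sim\mathrm{subG}(1)$.*

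By taking mixtures, both $\mathcal I$ and $\mathcal K$ are convex. Both are invariant under rotations of each mode. The set $\mathcal K$ is closed under orthogonal projections of each mode, and contains every tensor of finite information content.

## 3 Theoretical Properties

**Theorem 1.** *Let $X,Y,Z$ be sub-Gaussian with parameters $\sigma_1^2,\sigma_2^2,\sigma_3^2$ and an arbitrary joint law. Let $\Delta=\mathrm E(X\circ Y\circ Z)$.*

*(a) We have $\|\Delta\|_F^2\le400\,\sigma_1^2\sigma_2^2\sigma_3^2\;\mathrm{TC}(X,Y,Z)$.*

*(b) If $\sigma_1=\sigma_2=\sigma_3=1$, then $\|\Delta\|_F\le81\,W_2(P_{XYZ},P_X\otimes P_Y\otimes P_Z)$, where $W_2$ is the quadratic Wasserstein distance.*

When two of the modalities are independent, part (a) is elementary with constant 2, by Lemma 1 below. The difficulty comes from allowing all three pairs to be dependent. Part (b) remains informative when the total correlation is infinite.

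Applying part (a) to projected $\mathrm{subG}(1)$ modalities gives
$$\|\Delta\times_1P_1\times_2P_2\times_3P_3\|_F^2\le400\,\mathrm{TC}(P_1X,P_2Y,P_3Z).$$
Thus the population criterion of Li, Zeng and Zhang (2023) maximizes a lower bound on the dependence retained by the reduced variables. This holds at every rank, even if their dimension reduction model fails.

**Theorem 2.** *There are universal constants $C,t_0>0$ such that the following hold in all dimensions.*

*(a) For every $\Delta\in\mathcal K$ and $0<t\le t_0$,*
$$\left(\tfrac12-Ct^{1/5}\right)\|t\Delta\|_F^2\;\le\;\mathcal I(t\Delta)\;\le\;\left(\tfrac12+Ct^{1/5}\right)\|t\Delta\|_F^2 .$$

*(b) If $\max(\|A_1\|,\|A_2\|)\le\epsilon\le1/36$, then $\mathcal I(A)\ge(1/2-C\epsilon^{1/4})\|A\|_F^2$. Moreover, for some function $g$, the model*
$$Z\sim N(0,I),\qquad (X,Y)\mid Z\sim N\left\{0,\begin{pmatrix}I&g(Z)\\ g(Z)^\top&I\end{pmatrix}\right\}\tag{2}$$
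*has liquid association tensor $A$ and total correlation at most $(1/2+C\epsilon^{1/2})\|A\|_F^2$.*

The uniformity in part (a) is essential. For fixed $t$, the norm $\|t\Delta\|_F$ can diverge with the dimension, so the joint law can be arbitrarily far from independence in relative entropy. A Taylor expansion in fixed dimension does not cover this regime.

Part (a) also shows that Theorem 1 has the correct order in every direction: each attainable tensor, after shrinking by a universal factor, can be produced at a cost comparable to its squared norm. Part (b) says that the conditional normal model (2) is asymptotically the least dependent explanation of a weak modulation of $(X,Y)$ by $Z$.

The next proposition rules out several natural strengthenings.

**Proposition 1.** *Theorem 1(a) fails for every dimension-free constant under each of the following changes:*

*(a) total correlation is replaced by $I(X,Y;Z)$, or by $I(X;Y\mid Z)$;*

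*(b) $Z$ is only required to be isotropic, with bounded entries and uniformly sub-exponential linear forms;*

*(c) there are four modalities, and $\Delta$ is their joint moment or cumulant tensor.*

*In addition, (d) there are standard normal scalars with $\Delta>0$ arbitrarily small and $\mathrm{TC}=\Delta^2/2-\Delta^4/4+O(\Delta^5)$. Hence 400 cannot be replaced by 2.*

## 4 Statistical Consequences

Modalities are sometimes measured on different subjects, then linked by an algorithm. The linking itself can create liquid association, and our first corollary bounds the resulting bias.

**Corollary 1.** *Take three mutually independent i.i.d. samples of size $n$ from $\mathrm{subG}(1)$ laws. Let the permutations $\pi,\pi'$ depend arbitrarily on the data, and put $\widetilde\Delta=n^{-1}\sum_iX_i\circ Y_{\pi(i)}\circ Z_{\pi'(i)}$. Then $\|\mathrm E\widetilde\Delta\|_F^2\le800\log n$. The order $\log n$ cannot be improved.*

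Next, suppose the triples $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, are i.i.d., with $n\ge2$. For $p=p_1p_2p_3$ and $0<\alpha<1$, define
$$U_n=\frac1{n(n-1)}\sum_{i\ne j}(X_i^\top X_j)(Y_i^\top Y_j)(Z_i^\top Z_j),\qquad L_n=\frac1{600}\left(U_n-\frac{240\sqrt p}{n\alpha}\right).$$

**Corollary 2.** *If $X,Y,Z\sim\mathrm{subG}(1)$, then $L_n\le\mathrm{TC}(X,Y,Z)$ on an event of probability at least $1-\alpha$. On the same event, $L_n\ge\|\Delta\|_F^2/2400$, provided that $n\alpha\|\Delta\|_F^2\ge1920\sqrt p$.*

When $p_1=p_2=p_3=d$ and $\|\Delta\|_F^2\asymp d$, a sample of size $n\asymp\sqrt d$ certifies a total correlation of order $n^2$. By comparison, distribution-free lower confidence bounds for mutual information are limited to order $\log n$ (McAllester and Stratos, 2020). Corollary 2 avoids that limit through assumptions on the marginals alone.

## 5 Discussion

The squared Frobenius norm of the liquid association tensor measures the dependence that the tensor forces. Two quantitative questions remain open. The best constant in Theorem 1(a) lies in $(2,400]$, and we have not determined it. The exponent $1/5$ in Theorem 2(a) is probably not optimal; Proposition 1(d) shows that it cannot exceed 2. Our constants are conservative, so Corollary 2 is mainly a statement about rates.

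# Supplementary Appendix

## S1 Auxiliary Lemmas

Write $M(U,V,W)=\mathrm E(U\circ V\circ W)$ and $\Sigma_U=\mathrm E(UU^\top)$. Let $\gamma$ be the standard normal law. We enlarge the probability space as needed.

The first lemma collects standard facts. Part (a) is a vector form of the bound of Russo and Zou (2020), and part (d) is the conditional form of the transport inequality of Talagrand (1996).

**Lemma 1.** *Let $S$ be a random vector.*

*(a) If $V\sim\mathrm{subG}(1)$, then $\|\mathrm E(V\mid S)\|_2^2\le2I(V;S)$.*

*(b) If $G\sim\gamma$ is independent of $(U,V,S)$, then $I(V;U+G\mid S)\le\|U\|_2^2/2$.*

*(c) If a random array $N$ satisfies $\Sigma_{\mathrm{vec}(N)}\preceq cI$, then $\|\mathrm E(N\circ V)\|_F^2\le c\|V\|_2^2$.*

*(d) From $(V,S)$ and fresh randomness, one can construct $G\sim\gamma$, independent of $S$, such that*
$$\|\mathrm E(V\mid S)\|_2^2\le\|V-G\|_2^2\le2\,\mathrm E\,\mathrm{KL}(P_{V\mid S}\|\gamma).$$

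**Proof of Lemma 1:** For (a), the variational formula gives $\mathrm{KL}(P_{V\mid S}\|P_V)\ge\theta^\top\mathrm E(V\mid S)-|\theta|^2/2$. Maximize over $\theta$ and average.

For (b), data processing gives $I(V;U+G\mid S)\le I(U;U+G\mid S)\le\mathrm E\,\mathrm{KL}\{N(U,I)\|\gamma\}=\|U\|_2^2/2$.

For (c), Cauchy–Schwarz gives $\mathrm E(\langle a,N\rangle V_j)\le\sqrt c\,\|V_j\|_2$ for every unit array $a$. Maximize over $a$, square, and sum over $j$.

For (d), apply Talagrand's inequality $W_2^2(\mu,\gamma)\le2\mathrm{KL}(\mu\|\gamma)$ to $\mu=P_{V\mid S}$, choosing the optimal couplings measurably (Villani, 2009, Corollary 5.22). The first inequality is Jensen's. $\square$

**Lemma 2** (Replacement)**.** *Let $U,V,W\sim\mathrm{subG}(1)$ and $a,b>0$. With fresh independent $G,G'\sim\gamma$, put*
$$\widetilde U=U+G/\sqrt a,\qquad\widetilde V=V+G'/\sqrt b,\qquad\widehat W=\mathrm E(W\mid\widetilde U,\widetilde V).$$
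*Then $\widehat W\sim\mathrm{subG}(1)$ and $\|\widehat W\|_2^2\le a\|U\|_2^2+b\|V\|_2^2$. Moreover,*
$$M(U,V,W)-M(U,V,\widehat W)=\mathrm E(N\circ\widehat W),$$
*where $N=\widetilde U\circ\widetilde V-U\circ V$, vectorized by rows, satisfies*
$$\Sigma_{\mathrm{vec}(N)}=\frac{I\otimes I}{ab}+\frac{\Sigma_U\otimes I}{b}+\frac{I\otimes\Sigma_V}{a}.\tag{S1}$$

**Proof of Lemma 2:** The norm bound follows from Lemma 1(a) and (b), applied to the observation $(\sqrt aU+G,\sqrt bV+G')$. Since the noises are centered and independent,
$$M(U,V,W)=M(\widetilde U,\widetilde V,W)=M(\widetilde U,\widetilde V,\widehat W).$$
Finally, $N=G\circ G'/\sqrt{ab}+U\circ G'/\sqrt b+G\circ V/\sqrt a$, and these three terms are mutually uncorrelated. $\square$

**Lemma 3.** *If $U,V,W\sim\mathrm{subG}(1)$ and $\max(\|U\|_2,\|V\|_2)\le\delta$, then $\|M(U,V,W)\|_F\le K\delta$, where $K=13.1$.*

**Proof of Lemma 3:** Assume $\delta>0$. Put $(U_{-1},U_0,U_1)=(W,U,V)$. Let $x_0=x_1=\delta^2$, and $x_{j+1}=x_j/4$ for $j\ge1$.

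For $j\ge0$, use Lemma 2 to replace $U_{j-1}$ by its conditional mean $U_{j+2}$ given noisy copies of $U_j$ and $U_{j+1}$, with
$$a=\frac{x_{j+2}}{2x_j},\qquad b=\frac{x_{j+2}}{2x_{j+1}}.$$
By induction, $U_j\sim\mathrm{subG}(1)$ and $\|U_j\|_2^2\le x_j$ for all $j\ge0$.

Let $m_j=\|M(U_{j-1},U_j,U_{j+1})\|_F$. This norm does not depend on the order of the modes. By (S1) and Lemma 1(c), $m_j\le m_{j+1}+e_j$, where
$$e_j^2=x_{j+2}\frac{1+a+b}{ab}=\frac{4x_jx_{j+1}}{x_{j+2}}+2x_j+2x_{j+1}.$$
Thus $e_0=\sqrt{20}\,\delta$, and $e_j=\sqrt{18.5}\;2^{1-j}\delta$ for $j\ge1$.

The dimensions are finite, the coordinates have uniformly bounded fourth moments, and $\|U_j\|_2\to0$. Hölder's inequality therefore gives $m_j\to0$. Hence $m_0\le(\sqrt{20}+2\sqrt{18.5})\delta\le13.1\,\delta$. $\square$

For a tensor $A$, let $A(z)=\sum_kz_kA_{[:,:,k]}$. For a matrix $S$, let $\Pi_\tau(S)$ be obtained by capping its singular values at $\tau$, and put $R_\tau(S)=S-\Pi_\tau(S)$. The function $\|R_\tau(S)\|_F^2$ is the squared distance to a spectral norm ball, so it is convex.

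The next lemma follows the argument of Haagerup and Musat (2007, Section 2), while keeping track of the Frobenius norm.

**Lemma 4.** *Suppose $\max(\|A_1\|,\|A_2\|)\le\epsilon$, and let $G\sim\gamma$.*

*(a) The matrix $R=R_\tau\{A(G)\}$ satisfies $\mathrm E(RR^\top)\preceq(\epsilon/\tau)^2A_1A_1^\top$ and $\mathrm E(R^\top R)\preceq(\epsilon/\tau)^2A_2A_2^\top$.*

*(b) If $\epsilon\le1/4$, there is an odd matrix-valued function $g$ such that*
$$\mathrm E\{g(G)\circ G\}=A,\qquad\sup_z\|g(z)\|\le2\sqrt\epsilon,\qquad\|g(G)\|_2\le\frac{\|A\|_F}{1-\sqrt\epsilon}.$$

**Proof of Lemma 4:** Let $S_k$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $A_{[:,:,k]}$ and $A_{[:,:,k]}^\top$. Put $S=\sum_kG_kS_k$ and
$$\Omega=\sum_kS_k^2=\mathrm{diag}(A_1A_1^\top,A_2A_2^\top)\preceq\epsilon^2I.$$
The Gaussian fourth moment formula and Cauchy–Schwarz give
$$v^\top\mathrm E(S^4)v=|\Omega v|^2+\sum_{k,l}|S_lS_kv|^2+\sum_{k,l}\langle S_lS_kv,S_kS_lv\rangle\le3\epsilon^2v^\top\Omega v.$$
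Since $(x-\tau)_+\le x^2/(4\tau)$, we have $\mathrm{diag}(RR^\top,R^\top R)\preceq S^4/(16\tau^2)$. Part (a) follows.

For (b), let $q=\sqrt\epsilon$ and $\tau_j=q^{j+1}$. Define $A^0=A$ and $A^{j+1}=\mathrm E[R_{\tau_j}\{A^j(G)\}\circ G]$. Bessel's inequality gives $\sum_k\mathrm E(G_kR)\mathrm E(G_kR)^\top\preceq\mathrm E(RR^\top)$, and likewise for $R^\top$. By part (a) and induction,
$$\max(\|A_1^j\|,\|A^j_2\|)\le q^j\epsilon,\qquad\|A^j\|_F\le q^j\|A\|_F.$$
Set $g(z)=\sum_{j\ge0}\Pi_{\tau_j}\{A^j(z)\}$. Its $j$th term contributes $A^j-A^{j+1}$ to $\mathrm E\{g(G)\circ G\}$, so the sum is $A$. That term has spectral norm at most $\tau_j$ and $\|\cdot\|_2$ norm at most $\|A^j\|_F$. Summing proves both bounds. $\square$

The last lemma improves Lemma 3 in directions with two small matricizations.

**Lemma 5.** *Suppose $\max(\|A_1\|,\|A_2\|)\le\epsilon\le1$. Let $U,V\sim\mathrm{subG}(1)$ satisfy $\max(\|U\|_2,\|V\|_2)\le\delta$, and let $W\sim\gamma$. Then, for any joint law,*
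$$|\mathrm EA[U,V,W]|\le C\epsilon^{1/4}(\|A\|_F\,\delta+\delta^2).$$

**Proof of Lemma 5:** We assume only that $\mathrm E\varphi(W)\le\int\varphi\,d\gamma$ for all convex $\varphi$. This condition implies $W\sim\mathrm{subG}(1)$, and passes to conditional expectations.

It suffices to construct a triple that satisfies the same assumptions with $\delta/2$, while changing $\mathrm EA[U,V,W]$ by at most $C\epsilon^{1/4}(\|A\|_F\delta+\delta^2)$. On iterating, the changes sum geometrically, and the remaining expectation tends to zero as in Lemma 3.

*Step 1: Replace $W$.* Apply Lemma 2 with $a=b=\epsilon^{-1/2}$, so that $\|\widehat W\|_2^2\le2\epsilon^{-1/2}\delta^2$. By (S1),
$$\sum_k\mathrm E\langle A_{[:,:,k]},N\rangle^2=\epsilon\|A\|_F^2+\sqrt\epsilon\,\{\mathrm{tr}(\Sigma_UA_1A_1^\top)+\mathrm{tr}(\Sigma_VA_2A_2^\top)\}\le\epsilon\|A\|_F^2+2\epsilon^{5/2}\delta^2.$$
By Cauchy–Schwarz, the change is at most $\sqrt2\epsilon^{1/4}\|A\|_F\delta+2\epsilon\delta^2$.

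*Step 2: Replace $V$.* With fresh independent $G,G'\sim\gamma$, put
$$\widetilde U=U+\sqrt8\,G,\qquad\widetilde W=\widehat W+4\epsilon^{-1/4}G',\qquad\widehat V=\mathrm E(V\mid\widetilde U,\widetilde W).$$
Lemma 2 gives $\|\widehat V\|_2^2\le\delta^2/8+\delta^2/8=\delta^2/4$.

Let $V'=V-\widehat V$, so $\|V'\|_2\le\delta$. With $\tau=\epsilon^{1/4}$ and $R=R_\tau\{A(\widetilde W)\}$, the change is
$$\begin{aligned}\mathrm E\{U^\top A(\widehat W)V'\}&=\mathrm E[U^\top\Pi_\tau\{A(\widetilde W)\}V']-4\epsilon^{-1/4}\mathrm E\{U^\top A(G')V'\}+\mathrm E(U^\top RV')\\&\equiv J_1+J_2+J_3.\end{aligned}$$

For $J_1$, the cap on the singular values gives $|J_1|\le\epsilon^{1/4}\delta^2$.

For $J_2$, independence of $U$ and $G'$ gives $\|A(G')^\top U\|_2^2=\mathrm{tr}(\Sigma_UA_1A_1^\top)\le\epsilon^2\delta^2$. Hence $|J_2|\le4\epsilon^{3/4}\delta^2$.

For $J_3$, we have $\mathrm E(\widetilde U^\top RV')=0$ by the definition of $\widehat V$. Since $G$ is independent of $R$,
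$$|J_3|=\sqrt8\,|\mathrm E(G^\top RV')|\le\sqrt8\,\|R\|_2\,\delta.$$
Let $\kappa^2=1+16\epsilon^{-1/2}\le17\epsilon^{-1/2}$. Apply the convex domination of $\widehat W$ conditionally on $G'$, and then Lemma 4(a) to $\kappa A$. This gives
$$\|R\|_2\le\|R_\tau\{\kappa A(G')\}\|_2\le\frac{\kappa^2\epsilon}{\tau}\|A\|_F\le17\epsilon^{1/4}\|A\|_F.$$

*Step 3: Replace $U$.* Repeat Step 2 on $(U,\widehat V,\widehat W)$ with the first two modes exchanged. The resulting triple $(\widehat U,\widehat V,\widehat W)$ has the required properties. $\square$

## S2 Proofs

### S2.1 Proof of Theorem 1

For part (a), rescale so that each $\sigma_k=1$, and assume $T=\mathrm{TC}(X,Y,Z)<\infty$. With a fresh $G\sim\gamma$, define
$$\widehat X=\mathrm E(X\mid Y,Z),\qquad\widehat Y=\mathrm E(Y\mid\widehat X+G,Z).$$
By Lemma 1(a) and (b), $\|\widehat X\|_2^2\le2I(X;Y,Z)\le2T$, and
$$\|\widehat Y\|_2^2\le2I(Y;Z)+2I(Y;\widehat X+G\mid Z)\le2I(Y;Z)+\|\widehat X\|_2^2\le2T.$$
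Furthermore,
$$\Delta=M(\widehat X,Y,Z)=M(\widehat X+G,Y,Z)=M(\widehat X,\widehat Y,Z)+M(G,\widehat Y,Z).$$
Lemma 3 bounds the norm of the first term on the right by $K\sqrt{2T}$. Since $G$ and $Z$ are independent, Lemma 1(c) bounds that of the second by $\sqrt{2T}$. The claim follows from $14.1\sqrt2<20$.

For part (b), let $w$ be the Wasserstein distance. Choose a coupling $(X,Y,Z)=(X',Y',Z')+(D_1,D_2,D_3)$ in which the primed triple has the product law and $\sum_k\|D_k\|_2^2=w^2$. Then
$$\begin{aligned}\Delta={}&M(D_1,Y',Z')+M(X',D_2,Z')+M(X',Y',D_3)\\&+M(D_1,D_2,Z)+M(D_1,Y',D_3)+M(X',D_2,D_3).\end{aligned}$$
By Lemma 1(c), the first line has norm at most $\sqrt3w$. Each $D_k/2$ is $\mathrm{subG}(1)$, so Lemma 3 bounds each term in the second line by $2Kw$. Finally, $\sqrt3+6K<81$. $\square$

### S2.2 Proof of Theorem 2

Partition the indices of mode $k$ into possibly empty sets $H_k$ and $L_k$. Write $X=(X_H,X_L)$, and likewise for $Y$ and $Z$. The entries of a tensor $B$ with at most one $H$ index form three disjoint blocks,
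$$B^{(1)}=B_{[H_1,L_2,L_3]},\qquad B^{(2)}=B_{[L_1,H_2,L_3]},\qquad B^{(3)}=B_{[L_1,L_2,:]}.$$
Call $B$ *$\epsilon$-split* if it vanishes outside these blocks and $\|B^{(k)}_l\|\le\epsilon$ whenever $l\ne k$.

Steps 1 and 2 give matching bounds for such tensors. Step 3 gives a rough upper bound for all attainable tensors. Step 4 shows that $t\Delta$ is close to a split tensor, and combines the three bounds.

**Step 1:** We show that, if $B$ is $\epsilon$-split with $\epsilon\le1/36$, then
$$\mathcal I(B)\le(1/2+C\sqrt\epsilon)\|B\|_F^2.\tag{S2}$$

Draw $X_H,Y_H,Z$ as independent standard normal vectors. Apply Lemma 4(b) to $B^{(k)}$, with mode $k$ as the argument. This gives matrices $g_1=g_1(X_H)$, $g_2=g_2(Y_H)$ and $g_3=g_3(Z)$, indexed by $L_2\times L_3$, $L_1\times L_3$ and $L_1\times L_2$. They are independent and centered.

Given $(X_H,Y_H,Z)$, draw $(X_L,Y_L)\sim N(\mu,I+F)$, where
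$$\mu=\begin{pmatrix}g_2Z_L\\ g_1Z_L\end{pmatrix},\qquad F=\begin{pmatrix}-g_2g_2^\top&g_3\\ g_3^\top&-g_1g_1^\top\end{pmatrix}.$$
This is well defined because $\|F\|\le2\sqrt\epsilon+4\epsilon\le3\sqrt\epsilon\le1/2$. Given $(X_H,Y_H)$, the vector $X_L$ is $g_2Z_L$ plus an independent $N(0,I-g_2g_2^\top)$ vector, so it is standard normal. Thus $X\sim\gamma$, and similarly $Y\sim\gamma$.

We next check that $M(X,Y,Z)=B$. First,
$$M(X_L,Y_L,Z)=\mathrm E\{(g_3+g_2Z_LZ_L^\top g_1^\top)\circ Z\}=B^{(3)},$$
because $g_2$ is centered and independent of $(g_1,Z)$. Second, $M(X_L,Y_H,Z)=\mathrm E\{(g_2Z_L)\circ Y_H\circ Z\}$ equals $B^{(2)}$ on $L_3$ and vanishes on $H_3$. The same calculation gives $B^{(1)}$ from $M(X_H,Y_L,Z)$. Third, $M(X_H,Y_H,Z)=0$ by independence.

Using $x-\log(1+x)\le x^2/2+|x|^3$ for $|x|\le1/2$, we obtain
$$\mathrm{TC}=\tfrac12\mathrm E\{|\mu|^2+\mathrm{tr}F-\log\det(I+F)\}\le\tfrac12\|\mu\|_2^2+\left(\tfrac14+\tfrac32\sqrt\epsilon\right)\|F\|_2^2.$$
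Here $\|\mu\|_2^2=\|g_1\|_2^2+\|g_2\|_2^2$ and $\|F\|_2^2\le2\|g_3\|_2^2+4\epsilon\|\mu\|_2^2$. Now (S2) follows from $\|g_k\|_2\le\|B^{(k)}\|_F/(1-\sqrt\epsilon)$.

**Step 2:** We show that, if $B$ is $\epsilon$-split with $\epsilon\le1$, and $A$ agrees with $B$ on the three blocks, then
$$\mathcal I(A)\ge(1/2-C\epsilon^{1/4})\|B\|_F^2.\tag{S3}$$

Take any triple with standard normal marginals, tensor $A$, and total correlation $T$. We may assume $T\le\|B\|_F^2$. Put $S=(X_H,Y_H,Z_H)$. Let $T_3,T_2,T_1$ be the expected relative entropies, with respect to $\gamma$, of the conditional laws of
$$Z_L\mid S,\qquad Y_L\mid(S,Z_L),\qquad X_L\mid(S,Z_L,Y_L).$$
The product of the marginals is $\gamma$, so the chain rule gives $T_1+T_2+T_3\le T$.

Define $\widehat X=\mathrm E(X_L\mid S,Z_L,Y_L)$ and $\widehat Y=\mathrm E(Y_L\mid S,Z_L)$. By Lemma 1(d), we can write $Z_L=G_3+D_3$ and $Y_L=G_2+D_2$, with $G_2,G_3\sim\gamma$ and
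$$\|\widehat X\|_2^2\le2T_1,\qquad\|\widehat Y\|_2^2\le\|D_2\|_2^2\le2T_2,\qquad\|D_3\|_2^2\le2T_3.$$
Here $G_3$ is independent of $S$. Also, $G_2$ is independent of $(S,Z_L,G_3)$, because $G_3$ uses only $(S,Z_L)$ and its own fresh randomness.

By conditioning,
$$\|B\|_F^2=\langle B,A\rangle=\mathrm E\left\{B^{(3)}[\widehat X,Y_L,Z]+B^{(2)}[\widehat X,Y_H,Z_L]+B^{(1)}[X_H,\widehat Y,Z_L]\right\}=J_4+J_5,$$
where
$$\begin{aligned}J_4&=\mathrm E\left\{B^{(3)}[\widehat X,G_2,Z]+B^{(2)}[\widehat X,Y_H,G_3]+B^{(1)}[X_H,\widehat Y,G_3]\right\},\\ J_5&=\mathrm E\left\{B^{(3)}[\widehat X,D_2,Z]+B^{(2)}[\widehat X,Y_H,D_3]+B^{(1)}[X_H,\widehat Y,D_3]\right\}.\end{aligned}$$

For $J_4$, the independence properties give
$$\begin{aligned}\left\|B^{(3)}[\cdot,G_2,Z]+B^{(2)}[\cdot,Y_H,G_3]\right\|_2^2&=\|B^{(3)}\|_F^2+\|B^{(2)}\|_F^2,\\ \left\|B^{(1)}[X_H,\cdot,G_3]\right\|_2^2&=\|B^{(1)}\|_F^2.\end{aligned}$$
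Therefore $J_4\le\|B\|_F\sqrt{2T_1+2T_2}\le\|B\|_F^2/2+T$.

For $J_5$, the vectors $\widehat X,\widehat Y,D_2/2,D_3/2$ are $\mathrm{subG}(1)$, with $\|\cdot\|_2$ norms at most $\sqrt2\|B\|_F$. In the term containing $B^{(k)}$, the mode-$k$ argument is standard normal. Lemma 5 applies to each term after permuting the modes, and gives $|J_5|\le C\epsilon^{1/4}\|B\|_F^2$. Together the two bounds prove (S3).

Part (b) of the theorem follows from Steps 1 and 2 on taking $H_1=H_2=L_3=\emptyset$ and $B=A$. The construction in Step 1 then reduces to model (2).

**Step 3:** We show that, for $\Delta\in\mathcal K$ and $0<t\le t_1=1/(216K)$,
$$\mathcal I(t\Delta)\le C\|t\Delta\|_F^2.\tag{S4}$$

A rank-$r$ orthogonal projection of a $\mathrm{subG}(1)$ vector has second moment at most $r$. By Lemma 3, for orthogonal projections $P,Q$ and modes $k\ne l$,
$$\|\Delta\times_kP\times_lQ\|_F^2\le K^2(\mathrm{rank}\,P+\mathrm{rank}\,Q).\tag{S5}$$

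Let $\mathcal D$ be the set of decompositions $\Delta=\Theta^{(1)}+\Theta^{(2)}+\Theta^{(3)}$ with $\sum_k\|\Theta^{(k)}\|_F^2\le\|\Delta\|_F^2$. Let $\mathcal R$ be the set of triples of positive semidefinite matrices $\rho_l\in\mathbb R^{p_l\times p_l}$ with $\sum_l\mathrm{tr}\rho_l=1$. Both sets are compact and convex. Define
$$\Psi(\Theta,\rho)=\sum_k\sum_{l\ne k}\mathrm{tr}\left\{\rho_l\Theta^{(k)}_l(\Theta_l^{(k)})^\top\right\},$$
which is convex in $\Theta$ and linear in $\rho$.

Fix $\rho$ and work in its three eigenbases, with eigenvalues $a_i,b_j,c_m$. Assign each entry $\Delta_{ijm}$ to $\Theta^{(1)}$, $\Theta^{(2)}$ or $\Theta^{(3)}$ according to which of $a_i,b_j,c_m$ is largest, breaking ties arbitrarily. This decomposition lies in $\mathcal D$.

Let $n_l(u)$ count the eigenvalues of $\rho_l$ above $u$. The median of three numbers exceeds $u$ exactly when at least two of them do. So (S5) gives
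$$\Psi(\Theta,\rho)\le2\sum_{i,j,m}\mathrm{med}(a_i,b_j,c_m)\Delta_{ijm}^2\le4K^2\int_0^\infty\sum_ln_l(u)\,du=4K^2.$$
By the minimax theorem, a single $\Theta\in\mathcal D$ satisfies this bound for all $\rho\in\mathcal R$. Hence $\|\Theta_l^{(k)}\|\le2K$ for $l\ne k$.

After permuting the modes, part (b) applies to each $3t\Theta^{(k)}$. By convexity,
$$\mathcal I(t\Delta)\le\tfrac13\sum_k\mathcal I(3t\Theta^{(k)})\le Ct^2\|\Delta\|_F^2.$$

**Step 4:** Put $A=t\Delta$ and $\epsilon=t^{4/5}$. Rotate the modes so that each $A_kA_k^\top$ is diagonal, and let $H_k$ index its diagonal entries above $\epsilon^2$. Then $|H_k|\le\|A\|_F^2/\epsilon^2$.

Write $A=B+A'$, where $B$ keeps the entries with at most one $H$ index. The rows of $A_k$ indexed by $L_k$ form a matrix of spectral norm at most $\epsilon$, so $B$ is $\epsilon$-split. By (S5),
$$\|A'\|_F^2\le2K^2t^2\sum_k|H_k|\le6K^2t^{2/5}\|A\|_F^2.\tag{S6}$$
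Since $\|B\|_F^2=\|A\|_F^2-\|A'\|_F^2$, the lower bound in part (a) follows from (S3) and (S6).

For the upper bound, $A'/t$ is the sum of the blocks $[H_1,H_2,:]$, $[H_1,L_2,H_3]$ and $[L_1,H_2,H_3]$ of $\Delta$, each padded with zeros. Each lies in $\mathcal K$, so $A'/(3t)\in\mathcal K$.

Let $\eta=t^{1/5}$. For a small universal $t_0$, (S2) applies to $B/(1-\eta)$, and (S4) applies to $A'/\eta=3t^{4/5}\cdot A'/(3t)$. By convexity and (S6),
$$\begin{aligned}\mathcal I(A)&\le(1-\eta)\,\mathcal I\left(\frac B{1-\eta}\right)+\eta\,\mathcal I\left(\frac{A'}\eta\right)\\&\le\frac{1/2+C\sqrt\epsilon}{1-\eta}\|B\|_F^2+\frac C\eta\|A'\|_F^2\le\left(\tfrac12+Ct^{1/5}\right)\|A\|_F^2.\qquad\square\end{aligned}$$

### S2.3 Proof of Proposition 1

For (a), take independent $X\sim N(0,I_d)$ and $Z\sim N(0,1)$, and put $Y=\mathrm{sign}(Z)X$. Then $\|\Delta\|_F^2=2d/\pi$, while $I(X,Y;Z)=I(X;Z\mid Y)=\log2$. Exchanging the names of $Y$ and $Z$ gives the second claim.

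For (b), let $X,Y$ be independent and uniform on $\{\pm1\}^d$, and let $Z=X\otimes Y$. Then $Z$ is isotropic with entries $\pm1$. Its linear forms are Rademacher chaoses of degree two, hence uniformly sub-exponential. However, $\|\Delta\|_F^2=d^2$ and $\mathrm{TC}=(2d-1)\log2$.

For (c), let $s$ be a uniform random sign. Given $s$, draw two independent jointly normal pairs of standard $d$-vectors, each pair with cross-covariance $sI/2$. The four vectors are uncorrelated, so their joint moment and cumulant tensors coincide. The squared norm is $d^2/16$. By convexity, the total correlation is at most $d\log(4/3)$.

For (d), let $\mathrm E_0$ denote expectation under independent standard normal $x_1,x_2,x_3$. Put $\phi_k=x_k\mathbf 1(|x_k|\le t^{-1/4})$ and $\psi_k=\phi_k^2-\mathrm E_0\phi_k^2$, and define
$$u=\phi_1\phi_2\phi_3,\qquad v=\tfrac12(\psi_1\psi_2+\psi_1\psi_3+\psi_2\psi_3+\psi_1\psi_2\psi_3),\qquad h=tu+t^2v.$$
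As $t\downarrow0$, $\sup|h|=O(t^{1/4})$. Integrating out any two coordinates annihilates $h$. So $(1+h)\,d\gamma$ is a law with standard normal marginals.

Up to errors smaller than every power of $t$, we have
$$\Delta=t,\quad\mathrm E_0u^2=1,\quad\mathrm E_0v^2=5,\quad\mathrm E_0(u^2v)=10,\quad\mathrm E_0u^4=27.$$
Also $\mathrm E_0(uv)=\mathrm E_0u^3=0$ by symmetry. All moments of $u$ and $v$ stay bounded as $t\downarrow0$. Expanding $(1+h)\log(1+h)$ gives
$$\mathrm{TC}=\mathrm E_0\left(\frac{h^2}2-\frac{h^3}6+\frac{h^4}{12}\right)+O(t^5)=\frac{t^2}2+\left(\frac52-5+\frac94\right)t^4+O(t^5).\qquad\square$$

### S2.4 Proof of Corollary 1

Let $J$ be an independent uniform index. The triple $(X_J,Y_{\pi(J)},Z_{\pi'(J)})$ has the original marginals, and its moment tensor is $\mathrm E\widetilde\Delta$. Let $Q$ be the product of these marginals. The triple falls in a measurable set $E$ with probability at most
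$$\frac1n\sum_{i,j,k}\mathbb P\{(X_i,Y_j,Z_k)\in E\}=n^2Q(E).$$
Its total correlation is thus at most $2\log n$, and Theorem 1(a) gives the bound.

For sharpness, take all three marginals uniform on $\{\pm1\}^d$, with $d\ge2$ and $n=8^d$. By Chebyshev's inequality and a union bound, with probability at least $1-48\cdot2^{-d}$, every value occurs at least $(3/4)4^d$ times in each sample.

On this event, for every pair $(x,y)$, link $(3/4)2^d$ triples $(x,y,z)$ with $z_j=x_jy_j$ for all $j$. This uses each value exactly $(3/4)4^d$ times in each sample. Link the remaining quarter arbitrarily.

Then $\widetilde\Delta_{jjj}\ge1/2$ on the event, and $\widetilde\Delta_{jjj}\ge-1$ always. For large $d$, it follows that $\|\mathrm E\widetilde\Delta\|_F^2\ge d/16=\log n/(16\log8)$. $\square$

### S2.5 Proof of Corollary 2

Let $\xi=\mathrm{vec}(X\circ Y\circ Z)$ and $\theta=\|\Delta\|_F^2=\mathrm EU_n$. Primes denote an independent copy. A $\mathrm{subG}(1)$ scalar has sixth moment at most 96, so
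$$\mathrm E(X^\top X')^6\le96\,\mathrm E|X'|^6\le96^2p_1^3.$$
By Hölder's inequality, $\|\Sigma_\xi\|_F^2=\mathrm E(\xi^\top\xi')^2\le96^2p$.

Put $\nu=96\sqrt p/n$. The variance formula for U-statistics gives
$$\mathrm{var}(U_n)\le\frac4n\|\Sigma_\xi\|\,\theta+\frac2{n(n-1)}\|\Sigma_\xi\|_F^2\le4\nu(\theta+\nu).$$
By Chebyshev's inequality, with probability at least $1-\alpha$,
$$|U_n-\theta|\le2\sqrt{\frac{\nu(\theta+\nu)}\alpha}\le\frac{\theta+\nu}2+\frac{2\nu}\alpha\le\frac\theta2+\frac{240\sqrt p}{n\alpha}.$$
On this event,
$$\frac1{600}\left(\frac\theta2-\frac{480\sqrt p}{n\alpha}\right)\le L_n\le\frac\theta{400}.$$
The right inequality and Theorem 1(a) prove the first claim. The left inequality proves the second. $\square$
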